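\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coroll}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}

\title{Exact Linearization of the Drift of It\^o Control Systems\\
by Dynamic Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An It\^o control system is $g$-linear if its drift is linear and its
control vectorfields are constant. We ask which systems can be made
$g$-linear and controllable by a dynamic compensator and a global change
of coordinates. All systems are smooth, and their control and dispersion
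matrices have full column rank. In particular, the noise vanishes nowhere.

A bounded perturbation of a linear system $(A,B)$, with bounded
dispersion, has such a linearization with bounded dispersion if and only
if $(A,B)$ is controllable. For general systems we consider linearizations
whose dispersion obeys triangular bounds and which are split: freezing the
added integrators at one value leaves a global coordinate system of the
plant. They exist if and only if the plant is globally equivalent to
chains of integrators with triangularly bounded perturbation and
dispersion. For one input we express this by a coordinate-free test, in
which asymptotic cones of the generator replace Lie brackets. Locally,
every system with an involutive control distribution can be linearized,
and the compensator can be an ordinary differential equation.

By contrast, dynamic feedback does not enlarge the class of linearizable
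deterministic systems with one input. The global constructions use
corrugations of the coordinate change to make the It\^o term cancel the
nonlinearity exactly.

\medskip\noindent
{\bf Keywords:} exact linearization, dynamic feedback, It\^o term,
strict-feedback form, corrugation, second order geometry.
\quad{\bf MSC:} 93B18, 93E03.
\end{abstract}

\tableofcontents

%======================================================================
\section{Introduction}

Exact feedback linearization is available for very few deterministic
systems. With one input and at least three states, an arbitrarily small
change of the drift destroys it, and adding states to the controller does
not restore it.

Sl\'ade\v cek \cite{S} formulated the corresponding problems for
stochastic systems. The one he left open is the It\^o $g$-linearization,
in which the drift and the control part must become linear while the
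dispersion may stay nonlinear. The obstacle is the second order term of
the It\^o rule.

We show that this term becomes a design tool once the controller has a
state of its own. The plant and its noise are given, the noise vanishes
nowhere, and no further randomness is introduced. We prove the following.
\begin{itemize}
\item Every bounded smooth perturbation of a controllable linear system
with bounded dispersion can be $g$-linearized globally, with the
dispersion still bounded (Theorem~\ref{th:bounded}). The perturbation need
not be small, and its derivatives need not be bounded.
\item Among split linearizations with triangularly bounded dispersion
(Definitions~\ref{def:tame} and~\ref{def:lin}), the global problem has a
complete answer for any number of inputs and noises. The linearizable
plants are exactly those equivalent to a perturbed strict-feedback form
(Theorem~\ref{th:main}). This property is open in the drift and the
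dispersion. For one input it has a geometric test
(Theorem~\ref{th:cone}).
\item Locally there is no obstruction when the control distribution is
involutive, as it always is for one input (Theorem~\ref{th:local}).
\end{itemize}

\subsection{Dynamical Systems}

Smooth means $C^\infty$. A {\bf plant} $\Theta=(f,g,\sigma)$ on an open
set $U\subset\RR^n$ is an It\^o equation
\begin{equation}\label{eq:plant}
dx=(f(x)+g(x)u)\,dt+\sigma(x)\,dw
\end{equation}
with smooth coefficients, an input $u\in\RR^m$ and a $k$-dimensional
Brownian motion $w$. As in \cite{S}, we assume throughout that
\begin{equation}\label{eq:rank}
\operatorname{rank}g(x)=m\ge1,\qquad
\operatorname{rank}\sigma(x)=k\ge1\qquad\text{for all }x\in U.
\end{equation}
Boundedness is assumed only where it is stated. For a function $F$ we
write $\cL_fF=F'f$, $\cL_gF=F'g$ and $\cL_\sigma F=F'\sigma$. The
{\bf It\^o term} and the {\bf generator} are
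\[
P_\sigma F=\tfrac12\sum_{l=1}^kF''(\sigma^{(l)},\sigma^{(l)}),
\qquad \cA=\cL_f+P_\sigma ,
\]
where $\sigma^{(l)}$ are the columns of $\sigma$. Stochastic equations
stand for identities between their coefficients. Solutions are used only
in Corollary~\ref{cor:mean}.

\subsection{Transformations}

A diffeomorphism $T$ replaces $(f,g,\sigma)$ by
$(\cA T,\cL_gT,\cL_\sigma T)\circ T^{-1}$. A regular static feedback
replaces $u$ by $\alpha(x)+\beta(x)v$ with $\beta$ invertible. Plants
related by these two operations are {\bf statically equivalent}. We do not
require that an equilibrium be preserved.

\begin{defn}
A {\bf compensator} is a system
\begin{equation}\label{eq:comp}
d\xi=(a(x,\xi)+b(x,\xi)v)\,dt+s(x,\xi)\,dw,\qquad
u=\alpha(x,\xi)+\beta(x,\xi)v ,
\end{equation}
with state $\xi\in\RR^q$, new input $v\in\RR^m$ and smooth coefficients.
It is {\bf ordinary} if $s=0$.
\end{defn}

The Brownian motion in \eqref{eq:comp} is that of the plant. By
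\eqref{eq:rank},
\[
dw=(\sigma^T\sigma)^{-1}\sigma^T\big(dx-(f+gu)\,dt\big).
\]
So the compensator is driven by the measured increments of $x$, as a
filter is driven by its innovation. An ordinary compensator needs only the
values of $x$. In all our constructions $\beta$ is invertible. Our
necessary conditions do not assume this.

\subsection{Linearity}

Let $(A,B)$ be a controllable pair with $B$ of full column rank $m$, and
put
\[
\cB_j=\operatorname{im}\,[B,AB,\dots,A^{j-1}B].
\]

\begin{defn}\label{def:tame}
A smooth vectorfield $p$ is {\bf tame} for $(A,B)$ if, for every $j\ge1$,
it is bounded modulo $\cB_j$ on every set that is bounded modulo $\cB_j$.
A matrix is tame if its columns are.
\end{defn}

Bounded vectorfields are tame. Tameness is preserved by linear changes of
coordinates and by linear feedback. These bring $(A,B)$ to the Brunovsk\'y
form \cite{B}, which we write in blocks:
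\begin{equation}\label{eq:brun}
\dot z_i=C_iz_{i+1}\quad(1\le i<r),\qquad \dot z_r=v .
\end{equation}
Here $z_i\in\RR^{n_i}$, $1\le n_1\le\dots\le n_r=m$, and $C_i$ keeps the
first $n_i$ components. The last $j$ blocks are coordinates on $\cB_j$.

We write $O_i(1)$ for a quantity that is bounded on every set on which the
first $i$ blocks are bounded. Then $p$ is tame exactly when its $i$-th
block is $O_i(1)$ for every $i$. This is the triangular bound familiar
from backstepping. It allows every block of $p$ to depend on all the
variables.

\begin{defn}\label{def:lin}
A {\bf dynamic $g$-linearization} of $\Theta$ is a compensator together
with a diffeomorphism $T$ of $U\times\RR^q$ onto $\RR^{n+q}$ such that
$z=T(x,\xi)$ satisfies
\begin{equation}\label{eq:target}
dz=(\tilde Az+\tilde Bv)\,dt+\tilde\sigma(z)\,dw ,
\end{equation}
where $(\tilde A,\tilde B)$ is controllable and $\tilde B$ has rank $m$.
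It is {\bf bounded}, or {\bf tame}, if $\tilde\sigma$ is.

Write $x=\varphi(z)$ for the plant component of $T^{-1}$, and
$\tilde\cB_j$ for the subspaces of the pair $(\tilde A,\tilde B)$. The
linearization is {\bf split} if $\varphi$ maps some translate of some
$\tilde\cB_j$ diffeomorphically onto $U$.
\end{defn}

For a single chain $z_1,\dots,z_{q+n}$, split means that
$z_{q+1},\dots,z_{q+n}$ are global coordinates of the plant when
$z_1,\dots,z_q$ are frozen at one suitable value. Every static
linearization ($q=0$) is split. Remark~\ref{rem:void} explains why a
growth condition on $\tilde\sigma$ is needed.

\subsection{Previous Work}

The static deterministic problem was solved by Jakubczyk and Respondek
\cite{JR} and by Hunt, Su and Meyer \cite{HSM}. Charlet, L\'evine and
Marino \cite{CLM} proved that dynamic feedback adds nothing for one input.
Baratchart and Pomet \cite{BP} showed that, at generic points, continuous
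static transformations add nothing either.

The closest work is \cite{S}, from which we take the notion of
$g$-linearity. It reduces the static It\^o problem to partial differential
equations of high order, treats a commuting case, and asks for a general
solution by second order geometry. Pan \cite{P1,P2} gave geometric
conditions for complete linearization and for several canonical forms,
including a strict-feedback form. Mellone and Scarciotti \cite{MS} obtain
pathwise linearization, under a noise decoupling condition, by an
idealized feedback of the white noise, and approximate it by hybrid
controllers. Cohen de Lara and L\'evine \cite{CL} linearize with the help
of a change of probability. To our knowledge, the effect of the
compensators \eqref{eq:comp} on exact $g$-linearizability has not been
determined before. We treat this dynamic problem and do not give a
criterion for the static one.

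Triangular bounds come from robust and stochastic backstepping
\cite{MT,PB}. Three tools are also borrowed. Corrugations go back to Nash
\cite{N}; we use them to prescribe a second derivative, and no limiting
process is needed. Lemma~\ref{lem:ode} is the change of variables of Doss
\cite{D} and Sussmann \cite{Su}. The second order tangent bundle in
Section~\ref{sub:cone} is that of Schwartz and Meyer, see \cite{E}.

%======================================================================
\section{Deterministic Case}

We recall two facts for comparison. The proofs of our theorems do not use
them.

\begin{prop}[\cite{JR,HSM,CLM}]\label{prop:det}
Consider $\dot x=f+gu$ with one input.
\begin{enumerate}
\item[(i)] It is locally linearizable by coordinates and static feedback
if and only if
$g,\operatorname{ad}_fg,\dots,\operatorname{ad}_f^{n-1}g$ are independent
and the first $n-1$ of them span an involutive distribution.
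\item[(ii)] If it is locally linearizable after adding an ordinary
compensator with $\beta\ne0$, then it is locally linearizable by static
feedback.
\end{enumerate}
\end{prop}

The Stratonovich drift transforms like a deterministic one, so both
statements also hold for Stratonovich $g$-linearization.

\begin{example}\label{ex:sin}
For $\varepsilon\neq0$ consider
\begin{equation}\label{eq:sin}
dx_1=(x_2+\varepsilon\sin x_3)\,dt,\qquad dx_2=x_3\,dt,\qquad
dx_3=u\,dt+dw .
\end{equation}
The first coordinate $\lambda$ of a static linearization must satisfy
$\cL_g\lambda=\cL_g\cA\lambda=0$. On a small box this gives
$\lambda=\lambda(x_1,x_2)$ and
$\varepsilon\cos x_3\,\partial_1\lambda+\partial_2\lambda=0$, so
$d\lambda=0$. Hence \eqref{eq:sin} is not statically $g$-linearizable on
any open set.

The same computation applies when $dw$ is deleted, and then
Proposition~\ref{prop:det}(ii) excludes compensators as well. With the
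noise present, we shall see that an ordinary compensator linearizes
\eqref{eq:sin} on all of $\RR^3$.
\end{example}

%======================================================================
\section{Dynamic Transformations of It\^o Systems}

\subsection{Absorbing a Drift}

A {\bf string} is a family of variables $(a_j)_{j\in\ZZ}$. We use finitely
many strings, and each function depends on finitely many of their
variables. Let $D$ be the derivation with $Da_j=a_{j+1}$ on every string.
Only variables of index $0$ will receive noise. If $s$ denotes their
dispersion, which may depend on $x$ and on the string variables, then
$P_sQ$ and $\cL_sQ$ are defined as above for any function $Q$ of the
strings.

Here it is convenient to list the Brunovsk\'y coordinates chain by chain,
starting with a longest chain. Let $J\ni n$ be the set of the $m$ indices
at which a chain ends. Consider the plant
\begin{equation}\label{eq:scalar}
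dx_i=(x_{i+1}+p_i)\,dt+\sigma_i\,dw\quad(i\notin J),\qquad
dx_i=(u_i+p_i)\,dt+\sigma_i\,dw\quad(i\in J).
\end{equation}

\begin{lemma}\label{lem:absorb}
Suppose that smooth functions $Q_1,\dots,Q_n$ of the strings and a smooth
dispersion $s$ satisfy
\begin{equation}\label{eq:absorb}
DQ_i+P_sQ_i=Q_{i+1}+p_i(x)\qquad(1\le i<n).
\end{equation}
Then the plant \eqref{eq:scalar} on $\RR^n$ has a split dynamic
$g$-linearization with
\[
T(x,\xi)=(\xi,\,x-Q(\xi)),\qquad \beta=I,\qquad
\tilde\sigma=(s,\ \sigma-\cL_sQ).
\]
On an open subset of $\RR^n$ the same formulas give \eqref{eq:target},
with $T$ a diffeomorphism onto an open set.
\end{lemma}

\begin{proof}
Take $L$ larger than the absolute value of every index that occurs in $Q$
or $s$. From each string keep the variables of indices $-L,\dots,L$. List
these segments one after another as $\xi_1,\dots,\xi_q$. Put
$z_i=x_i-Q_i(\xi)$ and
\[
d\xi_j=\xi_{j+1}\,dt+s_j\,dw\quad(j<q),\qquad d\xi_q=z_1\,dt ,
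\]
where $s_j=0$ unless $\xi_j$ has index $0$ in its string.

No $Q_i$ involves the last variable of a segment. Therefore the drift of
$Q_i(\xi)$ is $DQ_i+P_sQ_i$. For $i\notin J$, the drift of $z_i$ is
$z_{i+1}$ by \eqref{eq:absorb}. For $i\in J$, take
$v_i=u_i+p_i-DQ_i-P_sQ_i$ as the new input.

The result is the original family of chains, with the first one lengthened
by $\xi$. If $r$ was the length of that chain, then
$\tilde\cB_r=\{\xi=0\}$. On this subspace $x=z+Q(0)$, so the linearization
is split.
\end{proof}

\subsection{Corrugations}

We need a small function whose It\^o term can be varied over a large range
by a bounded dispersion. One noise channel has to be enough.

\begin{lemma}\label{lem:wave}
There are smooth maps $h\colon\RR^3\to\RR$ and
$S\colon\RR^3\times[-1,1]\to\RR^3$, both $2\pi$-periodic in each component
of $\theta\in\RR^3$, and a constant $\gamma>0$, such that
\[
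\partial_\tau\,\tfrac12h''(\theta)\big(S(\theta,\tau),S(\theta,\tau)\big)
\ge\gamma\qquad\text{for all }\theta,\tau .
\]
\end{lemma}

\begin{proof}
Write $\Sigma=\theta_1+\theta_2+\theta_3$ and put
\[
h=\sin\theta_1+\sin\theta_2+\sin\theta_3+\cos\Sigma,\qquad
X=(\sin\theta_1,-\sin\theta_2,1),\qquad Z=h''X .
\]
Then
\[
-Z=(\sin^2\theta_1,\,-\sin^2\theta_2,\,\sin\theta_3)
+(1+\sin\theta_1-\sin\theta_2)\cos\Sigma\cdot(1,1,1).
\]
Suppose that $Z=0$. Subtracting the first two components gives
$\sin\theta_1=\sin\theta_2=0$. It follows that $\cos\Sigma=0$ and
$\sin\theta_3=0$. But then $\Sigma\in\pi\ZZ$, a contradiction. By
periodicity, $|Z|$ has a positive minimum.

For $S=X+\delta\tau Z$ the derivative in the statement equals
$\delta|Z|^2+\delta^2\tau\,h''(Z,Z)$. This has a positive minimum if
$\delta>0$ is small.
\end{proof}

\begin{lemma}\label{lem:corr}
There is an absolute constant $R$ with the following property. Consider
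variables $(\omega,\zeta)\in\RR^6\times\RR^d$ with $d\ge1$. Let $y$ stand
either for $\zeta$ or for $(\omega,\zeta)$, and let $\varepsilon(y)$ and
$K(y)$ be positive continuous functions. Then there are smooth maps
$H(\omega,\zeta)\in\RR$ and $s(\omega,\zeta,\tau)\in\RR^6$, $|\tau|\le1$,
such that:
\begin{enumerate}
\item[(a)] $|s|\le R$ and $|\partial_\tau s|\le R$.
\item[(b)] $H$ and its partial derivatives of order at most two, except
those of order two in $\omega$, are at most $\varepsilon(y)$ in absolute
value.
\item[(c)] $\partial_\tau\,\tfrac12H_{\omega\omega}(s,s)\ge K(y)$.
\item[(d)] Each derivative of $H$ and of $s$ is bounded wherever $y$ is
bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a locally finite smooth partition of unity $\chi_j(y)$, $j\ge0$, with
compact supports, such that the supports of $\chi_j$ and $\chi_l$ are
disjoint when $|j-l|\ge2$. Spherical shells provide one. Split
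$\omega=(\omega^{(0)},\omega^{(1)})$ and $s=(s^{(0)},s^{(1)})$ into
triples, and let $e(j)\in\{0,1\}$ be the parity of $j$. For numbers
$\lambda_j\ge1$ put
\[
H=\sum_jH_j,\qquad
H_j=\chi_j(y)\,\lambda_j^{-3/2}\,h(\lambda_j\omega^{(e(j))}),\qquad
s^{(e)}=\sum_{e(j)=e}\chi_j(y)\,S(\lambda_j\omega^{(e)},\tau).
\]
Periodicity gives (d). It also gives (a), with $R$ depending only on $S$.

The derivatives of $H_j$ listed in (b) are at most $M_j\lambda_j^{-1/2}$,
where $M_j$ is independent of all the $\lambda$'s. On the support of
$\chi_j$ we have $s^{(e(j))}=\chi_jS$. After enlarging $M_j$,
Lemma~\ref{lem:wave} therefore gives
\[
\partial_\tau\,\tfrac12(H_j)_{\omega\omega}(s,s)\ge
\gamma\chi_j^3\lambda_j^{1/2}-M_j\lambda_j^{-1/2}
\]
on that support. Choose $\lambda_j$ so large that, on the same support,
\[
M_j\lambda_j^{-1/2}\le\tfrac12\min(1,\varepsilon),\qquad
\tfrac18\gamma\lambda_j^{1/2}\ge K+1 .
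\]
Each point lies in at most two supports, and one of the $\chi_j$ is at
least $1/2$ there. This proves (b) and (c).
\end{proof}

\subsection{Ordinary Compensators}

\begin{lemma}\label{lem:ode}
Let $k=1$. Suppose that $\sigma$ is a complete vectorfield on $U$ and that
$\cL_\sigma\vartheta=1$ for some smooth function $\vartheta$. Then every
compensator with bounded $s$ becomes ordinary after a global change of
variables $(x,\xi)\mapsto(x,\hat\xi)$. This applies in particular to a
constant $\sigma$ on $\RR^n$.
\end{lemma}

\begin{proof}
The vectorfield $(\sigma,s)$ is complete, since $\sigma$ is complete and
$s$ is bounded. Its flow $\Psi_t$ covers the flow of $\sigma$, so it maps
each fibre $\{x\}\times\RR^q$ diffeomorphically onto a fibre. Let
$\hat\xi$ be the $\xi$-component of $\Psi_{-\vartheta(x)}(x,\xi)$. Then
$(x,\hat\xi)$ are global coordinates. Moreover $\hat\xi$ is constant along
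the flow, so its dispersion is zero.
\end{proof}

\subsection{Invariants}

Consider a dynamic $g$-linearization, and let $\tilde\cA$ be the generator
of \eqref{eq:target} with $v=0$. The It\^o rule for $x=\varphi(z)$ gives,
for every smooth $F$ on $U$,
\begin{equation}\label{eq:inter}
\varphi'\tilde B=(g\circ\varphi)\beta,\qquad
\varphi'\tilde\sigma=\sigma\circ\varphi,\qquad
\tilde\cA(F\circ\varphi)=(\cA F)\circ\varphi
+\big((\cL_gF)\circ\varphi\big)\alpha .
\end{equation}
The following obstruction holds for every compensator.

\begin{lemma}\label{lem:liouville}
Suppose that $\Theta$ has a tame dynamic $g$-linearization. Let
$F\colon U\to\RR^d$ be smooth. If $\cL_gF=0$ and $\cA F$ is bounded on
each level set of $F$, then $F$ is constant.
\end{lemma}

\begin{proof}
By \eqref{eq:inter}, the map $G=F\circ\varphi$ is invariant under
translations by $\tilde\cB_1$, and $\tilde\cA G=(\cA F)\circ\varphi$.
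Suppose that $G$ is invariant under $\tilde\cB_j$. For $b\in\tilde\cB_j$
and $t\in\RR$,
\[
\tilde\cA G(z+tb)=t\,G'(z)\tilde Ab+G'(z)\tilde Az
+\tfrac12\sum_lG''(z)\big(\tilde\sigma^{(l)}(z+tb),
\tilde\sigma^{(l)}(z+tb)\big).
\]
The left side is bounded in $t$, because $\varphi(z+tb)$ stays in a level
set of $F$. The last term involves $\tilde\sigma$ only modulo
$\tilde\cB_j$, so it is bounded by tameness. Hence $G'(z)\tilde Ab=0$, and
$G$ is invariant under $\tilde\cB_{j+1}$. By controllability $G$ is
constant. Since $\varphi$ is onto, so is $F$.
\end{proof}

%======================================================================
\section{Stochastic Case}

\subsection{Local Linearization}

\begin{theo}\label{th:local}
Let $\Theta$ satisfy \eqref{eq:rank}, and let the columns of $g$ span an
involutive distribution. Then every point has a neighborhood $U_0$ on
which an ordinary compensator with invertible $\beta$, followed by a
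diffeomorphism of $U_0\times\RR^q$ onto an open set, produces a
controllable $g$-linear system.
\end{theo}

\begin{proof}
By the Frobenius theorem, local coordinates and a static feedback make the
columns of $g$ coordinate vectorfields. The plant then has the form
\eqref{eq:scalar}, with $p$ defined as the rest of the drift. Take strings
$a,b^1,\dots,b^{n-1}$ and put
\begin{equation}\label{eq:quad}
Q_i=D^{i-1}\sum_{l=1}^{n-1}a_0\,b^l_{1-l}.
\end{equation}
Then $DQ_i=Q_{i+1}$. The monomials of $Q_i$ are $a_jb^l_{i-l-j}$. For
$i<n$, the only one with both indices zero is $a_0b^i_0$, and its
coefficient is $1$. So \eqref{eq:absorb} reduces to
\begin{equation}\label{eq:product}
s_a\cdot s_{b^i}=p_i\qquad(i<n),
\end{equation}
where $s_a,s_{b^i}\in\RR^k$ are the dispersions of $a_0$ and $b^i_0$.

Choose $\vartheta$ with $\cL_\sigma\vartheta\ne0$ at the given point. The
vectorfield $X=\sigma(\cL_\sigma\vartheta)^T$ is nonzero there, so the
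equations $\cL_X\psi_i=p_i$ have local solutions. The dispersions
$s_a=\cL_\sigma\vartheta$ and $s_{b^i}=\cL_\sigma\psi_i$ satisfy
\eqref{eq:product}, and Lemma~\ref{lem:absorb} applies. Finally, replace
the compensator states $a_0$ and $b^i_0$ by $a_0-\vartheta(x)$ and
$b^i_0-\psi_i(x)$. These have zero dispersion.
\end{proof}

\begin{rem}\label{rem:void}
Equation \eqref{eq:product} is also solved by $s_a=1$ and $s_{b^i}=p_i$ in
the first noise channel. Thus every plant on $\RR^n$ with constant $g$ has
a global dynamic $g$-linearization, even an uncontrollable linear plant.
The lack of controllability is then hidden in the growth of
$\tilde\sigma$. This is why we impose boundedness or tameness. By
Lemma~\ref{lem:liouville}, either condition rules out uncontrollable
linear plants.
\end{rem}

\subsection{Global Linearization with Bounded Dispersion}

\begin{theo}\label{th:bounded}
Consider a plant on $\RR^n$ that satisfies \eqref{eq:rank} and has the
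form
\begin{equation}\label{eq:semi}
dx=(Ax+Bu+p(x))\,dt+\sigma(x)\,dw ,
\end{equation}
with $p$ and $\sigma$ smooth and bounded. The following are equivalent.
\begin{enumerate}
\item[(i)] The pair $(A,B)$ is controllable.
\item[(ii)] The plant has a bounded split dynamic $g$-linearization.
\item[(iii)] The plant has a tame dynamic $g$-linearization, split or not.
\end{enumerate}
In (ii) one can take $\beta$ constant and invertible, and
\[
T(x,\xi)=(\xi,\,x-Q(\xi)),\qquad \tilde\sigma=(s(x,\xi),\,\sigma(x)).
\]
The map $Q$ depends only on $(A,B)$ and on an upper bound for $|p|$.
\end{theo}

\begin{proof}[Proof (necessity)]
Clearly (ii) implies (iii). Assume (iii), and let $F$ be the projection of
$\RR^n$ onto its quotient by the reachable subspace of $(A,B)$. Then
$\cL_gF=0$ and $\cA F=\bar AF+F(p)$, where $\bar A$ is induced by $A$. By
Lemma~\ref{lem:liouville}, $F$ is constant. This is (i).
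\end{proof}

\begin{proof}[Proof (sufficiency)]
Assume (i). Linear coordinates and linear feedback bring the plant to the
form \eqref{eq:scalar}, with $|p_i|\le\mu$ for a constant $\mu$. By
Lemma~\ref{lem:absorb} it suffices to solve \eqref{eq:absorb} with $s$
bounded and $\cL_sQ=0$. We use only the first component of $w$.

\smallskip\noindent\emph{Step 1: the drift.}
Take $6(n-1)$ strings, and group their variables of index $0$ into
$\omega^1,\dots,\omega^{n-1}\in\RR^6$. Let $s^i$ denote the dispersion of
$\omega^i$. Call the variables of positive index in these strings
\emph{quiet}. Call a smooth function of the $\omega^i$ and the quiet
variables \emph{moderate} if it and each of its derivatives are bounded
wherever its quiet variables are bounded. Sums, products and $D$ preserve
this class. Applying $D$ creates no dependence on a new $\omega^i$.

We construct moderate functions
\[
V_i=G_i+H_i\quad(1\le i\le n),\qquad G_1=0,\qquad
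G_{i+1}=DV_i+E_i,\qquad H_n=0,
\]
where $G_i$ does not depend on $\omega^l$ for $l\ge i$.

Suppose that $G_i$ is known and $i<n$. Let $y$ be a nonempty finite set of
quiet variables containing those of $G_i$. Since $G_i$ is moderate, there
is a continuous function $K_i(y)$ such that $|P_sG_i|\le K_i(y)$ whenever
all $|s^l|\le R$. Apply Lemma~\ref{lem:corr} with
\[
\omega=\omega^i,\qquad \zeta=y,\qquad \varepsilon=1,\qquad K=K_i+\mu+2 .
\]
It gives $H_i$, with $|H_i|\le1$, and a family $s^i(\tau)$. Put
$E_i=\tfrac12(H_i)_{\omega\omega}(s^i(0),s^i(0))$. Both $H_i$ and $E_i$
are moderate by (d), so the induction continues.

With all these functions fixed, the equation $DV_i+P_sV_i=V_{i+1}+p_i$
reads
\begin{equation}\label{eq:tau1}
P_sG_i+\tfrac12(H_i)_{\omega\omega}\big(s^i(\tau_i),s^i(\tau_i)\big)-E_i
=H_{i+1}+p_i(x).
\end{equation}
The term $P_sG_i$ involves only $\tau_1,\dots,\tau_{i-1}$. The left side
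is at most $K_i$ in absolute value at $\tau_i=0$, and its derivative in
$\tau_i$ is at least $K_i+\mu+2$. The right side is at most $\mu+1$ in
absolute value. So \eqref{eq:tau1} determines $\tau_1,\tau_2,\dots$
successively and uniquely in $(-1,1)$. By the implicit function theorem
they are smooth functions of $x$ and the string variables.

\smallskip\noindent\emph{Step 2: the dispersion.}
The functions $V_i$ solve \eqref{eq:absorb}, but $\cL_sV_i$ may be
unbounded. To cancel it, take $n$ further strings $b^1,\dots,b^n$ and put
\[
Q_i=V_i+D^{i-1}\sum_{l=1}^nW_l\,b^l_{1-l}.
\]
Here the $W_l$ are positive smooth functions of the quiet variables of
Step~1, to be chosen. The added terms are linear in the new strings, and
their coefficients receive no noise. Their It\^o terms therefore vanish,
and \eqref{eq:absorb} still holds, whatever dispersion $\kappa_l$ we give
to $b^l_0$. By the Leibniz rule,
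\begin{equation}\label{eq:handle}
\cL_sQ_i=\Big[\cL_sV_i+\sum_{l<i}\binom{i-1}{l-1}(D^{i-l}W_l)\,\kappa_l
\Big]+W_i\kappa_i .
\end{equation}
Suppose that $W_l$ and $\kappa_l$ are chosen for $l<i$, with
$|\kappa_l|\le1$. The bracket is bounded by a continuous function of
finitely many quiet variables. This bound uses only $|s^l|\le R$ and
$|\kappa_l|\le1$. Choose $W_i$ larger than that function, and define
$\kappa_i$ so that \eqref{eq:handle} vanishes. Then $\kappa_i$ is smooth
and $|\kappa_i|\le1$.

We have obtained a bounded $s$ with $\cL_sQ=0$. The choice of the $V_i$
and $W_i$ used only $n$ and $\mu$.
\end{proof}

\begin{coroll}\label{cor:mean}
Given a bounded dynamic $g$-linearization, apply $v=Kz+\nu(t)$, where
$\hat A=\tilde A+\tilde BK$ is Hurwitz and $\nu$ is deterministic,
measurable and bounded. Then the solution from any initial point exists
for all $t\ge0$. Its mean satisfies
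\[
\tfrac{d}{dt}\,\mathbb Ez_t=\hat A\,\mathbb Ez_t+\tilde B\nu(t).
\]
Every moment of $z_t$ is bounded in $t$, and the laws of $x_t$ are tight
in $U$.
\end{coroll}

\begin{proof}
The coefficients are locally Lipschitz and grow at most linearly, so the
solution is global. It satisfies
\[
z_t=e^{t\hat A}z_0+\int_0^te^{(t-t')\hat A}\tilde B\nu(t')\,dt'
+\int_0^te^{(t-t')\hat A}\tilde\sigma(z_{t'})\,dw_{t'} .
\]
The last integral has mean zero. Its moments are bounded in $t$ by the
Burkholder--Davis--Gundy inequality. Finally, $x_t=\varphi(z_t)$ and
$\varphi$ is continuous.
\end{proof}

\begin{rem}
Theorem~\ref{th:bounded} and Lemma~\ref{lem:ode} give the bounded global
linearization of \eqref{eq:sin} by an ordinary compensator. In this
example the dispersion cannot be made constant by a compensator with
$\beta\neq0$. Indeed, for constant $\tilde\sigma$ the It\^o and
Stratonovich drifts of \eqref{eq:target} agree, and deleting the noise
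from the Stratonovich equations would contradict
Proposition~\ref{prop:det}(ii).
\end{rem}

\subsection{Global Linearization with Tame Dispersion}

We now assume no special form of the plant.

\begin{theo}\label{th:main}
For a plant $\Theta$ satisfying \eqref{eq:rank}, the following are
equivalent.
\begin{enumerate}
\item[(i)] $\Theta$ has a tame split dynamic $g$-linearization.
\item[(ii)] $\Theta$ is statically equivalent to a plant on $\RR^n$ which,
in the block notation \eqref{eq:brun}, has the form
\begin{equation}\label{eq:canon}
\begin{aligned}
dx_i&=(C_ix_{i+1}+p_i(x))\,dt+\sigma_i(x)\,dw\qquad(1\le i<r),\\
dx_r&=u\,dt+\sigma_r(x)\,dw,
\end{aligned}
\end{equation}
with $p_i=O_i(1)$ and $\sigma_i=O_i(1)$.
\end{enumerate}
If these conditions hold, the compensator can be a chain of $6(n-m)$
integrators, with $s$ bounded and $\beta$ invertible.
\end{theo}

We call \eqref{eq:canon} the {\bf perturbed strict-feedback form}.

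\begin{proof}[Proof (necessity)]
Assume (i), and put $(\tilde A,\tilde B)$ in block form. Write
$z=(\zeta,z_1,\dots,z_r)$, where $z_1,\dots,z_r$ are the blocks spanning
the subspace $\tilde\cB_j$ of Definition~\ref{def:lin}, and $\zeta$
collects the earlier blocks. For some $c$, the map
$\varphi(c,\cdot)\colon\RR^n\to U$ is a diffeomorphism. We use it as a
coordinate system of the plant. Thus
\begin{equation}\label{eq:slice}
\varphi(c,z_1,\dots,z_r)=(z_1,\dots,z_r).
\end{equation}
At $\zeta=c$, the first identity in \eqref{eq:inter} shows that $g$ spans
the directions of the last block. A static feedback therefore gives the
last line of \eqref{eq:canon}. At arbitrary $\zeta$, the same identity
shows that $\varphi_1,\dots,\varphi_{r-1}$ do not depend on $z_r$.

We prove by descending induction, for $i=r-1,\dots,1$, that
\begin{equation}\label{eq:tri}
\varphi_1,\dots,\varphi_i\ \text{ depend only on }\ \zeta,z_1,\dots,z_i .
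\end{equation}
The case $i=r-1$ has just been shown. Assume \eqref{eq:tri} for $i$. By
\eqref{eq:inter} and tameness, for $l\le i$,
\begin{equation}\label{eq:grow}
f_l(\varphi(z))=\tilde\cA\varphi_l(z)
=\frac{\partial\varphi_l}{\partial z_i}\,C_iz_{i+1}+\rho_l(z),
\end{equation}
where $\rho_l$ is bounded wherever $\zeta,z_1,\dots,z_i$ are bounded.
Setting $\zeta=c$ and using \eqref{eq:slice}, we obtain
\begin{equation}\label{eq:onslice}
f_i(x)=C_ix_{i+1}+O_i(1),\qquad f_l(x)=O_i(1)\quad(l<i).
\end{equation}
In the same way, $\sigma_i\circ\varphi=\varphi_i'\tilde\sigma$ gives
$\sigma_i=O_i(1)$.

Now take any $z$ and vary only $z_{i+1}$. By \eqref{eq:tri}, the first $i$
blocks of $\varphi(z)$ stay fixed. For $l<i$, the left side of
\eqref{eq:grow} then stays bounded by \eqref{eq:onslice}. Since $C_i$ is
onto, $\partial\varphi_l/\partial z_i=0$. This is \eqref{eq:tri} for
$i-1$. The bounds on $f_i$ and $\sigma_i$ found along the way prove (ii).
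\end{proof}

\begin{proof}[Proof (sufficiency)]
Assume \eqref{eq:canon}. For $r=1$ there is nothing to prove, so let
$r\ge2$.

\smallskip\noindent\emph{Step 1: the form of the transformation.}
Number the scalar components of $x_1,\dots,x_{r-1}$ consecutively by
$a=1,\dots,n-m$. Let $i(a)$ be the block that contains component $a$. We
use the same numbering for other vectors with these blocks. The
compensator has $q=6(n-m)$ states and is driven by the first component
$w^1$ of $w$:
\[
d\xi_1=T^1\,dt+s_1\,dw^1,\qquad
d\xi_j=\xi_{j-1}\,dt+s_j\,dw^1\quad(2\le j\le q).
\]
Put $\omega^a=(\xi_{6a-5},\dots,\xi_{6a})$, let $s^a$ be its dispersion,
and put
\[
Y^a=(x_1,\dots,x_{i(a)},\omega^1,\dots,\omega^a).
\]
The new coordinates will be $\xi$ and the blocks
\[
T_i=c_ix_i+e_i+H_i\quad(1\le i\le r),\qquad c_1=I,\quad e_1=0,\quad H_r=0.
\]
The function $T^1$ above is the first component of $T_1$. The invertible
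matrix $c_i$ and the vector $e_i$ will depend only on $x_1,\dots,x_{i-1}$
and on the $\omega^a$ with $i(a)<i$. The component $H^a$ will depend only
on $Y^a$, and we shall have
\begin{equation}\label{eq:small}
|H^a|\le1,\qquad
\Big\|c_i^{-1}\frac{\partial H_i}{\partial x_i}\Big\|\le\frac12 .
\end{equation}

\smallskip\noindent\emph{Step 2: the choice of $H^a$.}
Suppose that $c_i$ and $e_i$ are known, and let $i(a)=i$. Allow
$s^1,\dots,s^a$ to be arbitrary vectors of norm at most $R$. Apart from
the term $C_ix_{i+1}$ in the drift of $x_i$, all drifts and dispersions of
the variables $Y^a$ are bounded wherever $Y^a$ is bounded. This follows
from \eqref{eq:canon} and from $|T^1|\le|x_1|+1$. The bounds do not depend
on the choice of the $H$'s subject to \eqref{eq:small}.

By the It\^o rule, the drift of $T^a$ is
\begin{equation}\label{eq:driftT}
\frac{\partial T^a}{\partial x_i}\,C_ix_{i+1}
+\tfrac12H^a_{\omega^a\omega^a}(s^a,s^a)+\rho^a+\hat\rho^a .
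\end{equation}
Here $\rho^a$ collects the remaining terms that come from $c_ix_i+e_i$. It
does not involve $s^a$, and $|\rho^a|\le K^a(Y^a)$ for a continuous
function $K^a$. The term $\hat\rho^a$ is a linear combination of
derivatives of $H^a$ of the kind listed in Lemma~\ref{lem:corr}(b), with
$\omega=\omega^a$. Its coefficients are affine in $s^a$. They and their
derivatives in $s^a$ are bounded by a continuous function of $Y^a$ that
does not depend on $H^a$.

Apply Lemma~\ref{lem:corr} with $\omega=\omega^a$, $y=Y^a$ and $K=K^a+4$.
Take $\varepsilon(Y^a)$ at most $\min\big(1,1/(2n\|c_i^{-1}\|)\big)$,
which ensures \eqref{eq:small}. Take it also so small that
\[
|\hat\rho^a|\le1,\qquad R\,|\partial\hat\rho^a/\partial s^a|\le1 .
\]
We obtain $H^a$ and a family $s^a(\tau)$. Put
\[
E^a=\tfrac12H^a_{\omega^a\omega^a}(s^a(0),s^a(0)),\qquad
\Phi^a(\tau)=\tfrac12H^a_{\omega^a\omega^a}(s^a(\tau),s^a(\tau))-E^a
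+\rho^a+\hat\rho^a ,
\]
where $\hat\rho^a$ is evaluated at $s^a(\tau)$. At every state, and for
all $s^1,\dots,s^{a-1}$ of norm at most $R$,
\[
|\Phi^a(0)|\le K^a+1,\qquad \partial_\tau\Phi^a\ge K^a+3 .
\]
So $\Phi^a$ takes each value in $[-1,1]$ at exactly one $\tau\in(-1,1)$.

When all components of block $i$ are done, collect their $E^a$ into a
vector $E_i$ and set
\[
c_{i+1}=\begin{pmatrix}\partial T_i/\partial x_i&0\\0&I\end{pmatrix},
\qquad e_{i+1}=\begin{pmatrix}E_i\\0\end{pmatrix}.
\]
These depend only on the permitted variables, and $c_{i+1}$ is invertible
by \eqref{eq:small}. This defines all the $T_i$.

\smallskip\noindent\emph{Step 3: the choice of the dispersion.}
By construction,
\[
C_iT_{i+1}=\frac{\partial T_i}{\partial x_i}\,C_ix_{i+1}+E_i+C_iH_{i+1}.
\]
Compare this with \eqref{eq:driftT}. The drift of $T_i$ is $C_iT_{i+1}$
exactly when, for each $a$ in block $i$, $\Phi^a(\tau_a)$ equals the
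corresponding component of $C_iH_{i+1}$. That component lies in $[-1,1]$,
and the equation involves only $\tau_1,\dots,\tau_a$. We solve for
$\tau_1,\tau_2,\dots$ in turn. The solutions are smooth functions of
$(x,\xi)$ by the implicit function theorem. Put $s^a=s^a(\tau_a)$.

The drift of $T_r$ is $c_ru$ plus a smooth function of $(x,\xi)$. We take
it as the new input $v$. Then $\beta=c_r^{-1}$, and the drift is in
Brunovsk\'y form with blocks $\xi_q,\dots,\xi_1,T_1,\dots,T_r$.

\smallskip\noindent\emph{Step 4: global properties.}
Fix $\xi,x_1,\dots,x_{i-1}$. By \eqref{eq:small}, the map
$x_i\mapsto c_i^{-1}T_i$ is the identity plus a smooth contraction, hence
a diffeomorphism of $\RR^{n_i}$. Therefore
\[
(\xi,x_1,\dots,x_i)\longmapsto(\xi,T_1,\dots,T_i)
\]
is a diffeomorphism of Euclidean space for every $i$. In particular, it
and its inverse preserve bounded sets.

The dispersion of $\xi$ is bounded. The dispersion of $T_i$ is bounded
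wherever $\xi,x_1,\dots,x_i$ are bounded, hence wherever
$\xi,T_1,\dots,T_i$ are. So the linearization is tame. It is split because
$\tilde\cB_r=\{\xi=0\}$.
\end{proof}

\begin{coroll}\label{cor:open}
Fix $g$. Among smooth pairs $(f,\sigma)$ satisfying \eqref{eq:rank}, those
with a tame split dynamic $g$-linearization form an open set in the strong
(Whitney) $C^0$ topology.
\end{coroll}

\begin{proof}
Let $T$ be the diffeomorphism that leads to \eqref{eq:canon}, and keep it
and the static feedback fixed. Replacing $(f,\sigma)$ by
$(\hat f,\hat\sigma)$ changes the transformed drift and dispersion by
\[
T'(\hat f-f)+(P_{\hat\sigma}-P_\sigma)T\qquad\text{and}\qquad
T'(\hat\sigma-\sigma).
\]
Both have norm at most $1$ if $|\hat f-f|+|\hat\sigma-\sigma|$ is smaller
than a suitable positive continuous function. The form \eqref{eq:canon}
then persists, after a further feedback in the last block.
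\end{proof}

\subsection{Geometric Conditions for One Input}\label{sub:cone}

Condition (ii) of Theorem~\ref{th:main} refers to unknown coordinates. For
$m=1$ we replace it by conditions on objects that the plant determines
uniquely.

For a manifold $N$, let $T^{(2)}N\supset TN$ be the second order tangent
bundle. Its fibre at $y$ consists of the functionals
\[
F\mapsto\sum b_i\,\partial_iF(y)+\sum a_{ij}\,\partial_i\partial_jF(y).
\]
Let $\pi\colon U\to N$ be a submersion with $\pi'g=0$. Define
$\cA^\pi(x)\in T^{(2)}_{\pi(x)}N$ by $F\mapsto\cA(F\circ\pi)(x)$. It is
unchanged by coordinate transformations and by static feedback.

\begin{defn}
The {\bf asymptotic cone} at $y\in N$ is the set of all limits
$\lim t_\nu\cA^\pi(x_\nu)$ in $T^{(2)}_yN$, where $t_\nu\downarrow0$ and
$\pi(x_\nu)=y$.
\end{defn}

A Lie bracket measures the change of the drift along a leaf near one
point. The cone measures this change at infinity, where a bounded It\^o
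term does not contribute.

Start from $U_n=U$, $\pi_n=\mathrm{id}$ and $\ell_n=\operatorname{span}g$.
The test has four parts. The first two are carried out for
$i=n-1,\dots,1$.
\begin{enumerate}
\item[(C1)] The leaves of the line field $\ell_{i+1}$ are the fibres of a
smooth locally trivial fibration $U_{i+1}\to U_i$ with fibre $\RR$. Let
$\pi_i\colon U\to U_i$ be its composition with $\pi_{i+1}$.
\item[(C2)] The asymptotic cones of $\cA^{\pi_i}$ form a smooth line
subbundle $\ell_i$ of $TU_i$.
\item[(C3)] $U_1$ is diffeomorphic to $\RR$.
\end{enumerate}
If these hold, then by induction every fibration is trivial and
$U_i\cong\RR^i$. For $i<n$, choose a smooth fibrewise linear function
$\Lambda_i$ on $T^{(2)}U_i$ whose restriction to $\ell_i$ vanishes on no
fibre.
\begin{enumerate}
\item[(C4)] For each $i<n$, the fibres of $U_{i+1}\to U_i$ can be
continuously oriented so that the following holds over every compact
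subset of $U_i$. The vector $\cA^{\pi_i}$ is bounded modulo $\ell_i$, and
there is a constant $C$ such that
\[
\Lambda_i(\cA^{\pi_i}(x))\le\Lambda_i(\cA^{\pi_i}(x'))+C
\]
whenever $\pi_i(x)=\pi_i(x')$ and $\pi_{i+1}(x)\le\pi_{i+1}(x')$.
\end{enumerate}
Thus the generator moves along $\ell_i$ monotonically, up to a bounded
error. The choice of $\Lambda_i$ does not matter. Any other choice is a
nowhere zero multiple of $\Lambda_i$ plus a linear function that vanishes
on $\ell_i$.

\begin{theo}\label{th:cone}
A plant with one input that satisfies \eqref{eq:rank} has a tame split
dynamic $g$-linearization if and only if {\rm(C1)--(C4)} hold.
\end{theo}

\begin{proof}[Proof (necessity)]
By Theorem~\ref{th:main} we may assume \eqref{eq:canon}. For
$\pi_i(x)=(x_1,\dots,x_i)$ we have
\[
\cA^{\pi_i}(x)=x_{i+1}\,\partial_i+O_i(1).
\]
The cone is $\RR\partial_i$, and all four conditions follow.
\end{proof}

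\begin{proof}[Proof (sufficiency)]
We construct the coordinates of \eqref{eq:canon}. Let
$x_1\colon U_1\to\RR$ be a diffeomorphism. Suppose that $i<n$ and that
$(x_1,\dots,x_i)\colon U_i\to\RR^i$ is a diffeomorphism, with
$x_1,\dots,x_{i-1}$ pulled back from $U_{i-1}$. Then
$\ell_i=\RR\partial_i$. So we may take for $\Lambda_i$ the evaluation on
the function $x_i$. Put $f_i=\cA x_i$ and $\sigma_i=\cL_\sigma x_i$,
regarded as functions on $U$. The coefficient of $\partial_i^2$ in
$\cA^{\pi_i}$ is $|\sigma_i|^2/2$. Hence $\sigma_i=O_i(1)$ by (C4).

Write $U_{i+1}=U_i\times\RR$, with points $(y,t)$ and the orientation of
(C4). Let $b(y,t)$ be the composition of $f_i$ with a smooth section of
$\pi_{i+1}$. Condition (C4), used in both directions, gives
$f_i-b\circ\pi_{i+1}=O_i(1)$. It also gives $b(y,t)\le b(y,t')+C$ for
$t\le t'$, locally uniformly in $y$. The cone is a full line, so
$b(y,\cdot)$ is unbounded above and below. Consequently
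$b(y,t)\to\pm\infty$ as $t\to\pm\infty$.

It remains to replace $b$ by a fibre coordinate at bounded distance from
it. Put
\[
b^*(y,t)=\arctan t+
\begin{cases}
\max_{[0,t]}b(y,\cdot),&t\ge0,\\
\min_{[t,0]}b(y,\cdot),&t\le0 .
\end{cases}
\]
Then $b^*-b=O_i(1)$. The function $b^*$ is continuous, and on each fibre
it is strictly increasing and onto $\RR$. Its level sets are therefore
graphs of continuous functions of $y$. So we can choose smooth functions
$t_j(y)$, $j\in\ZZ$, with $|b^*(y,t_j(y))-j|<1/4$. Let $\psi$ be smooth
and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on
$[1,\infty)$. Define
\[
x_{i+1}(y,t)=\arctan t+j+\psi\Big(\frac{t-t_j(y)}{t_{j+1}(y)-t_j(y)}\Big)
\qquad\text{for }t_j(y)\le t\le t_{j+1}(y).
\]
This function is smooth, has positive derivative in $t$, and differs from
$b^*$ by less than $3$. Hence $(x_1,\dots,x_{i+1})$ is a diffeomorphism of
$U_{i+1}$ onto $\RR^{i+1}$, and $f_i=x_{i+1}+O_i(1)$.

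At the end, $g$ is a nonzero multiple of $\partial_n$. A static feedback
gives \eqref{eq:canon}, and Theorem~\ref{th:main} applies.
\end{proof}

%======================================================================
\section{Example---Crane}

In \cite{S} the two angular variables of a crane in a random wind are
linearized, and the motion of the crab is left out. We keep all four
variables: the rope angle $x_1$, its velocity $x_2$, the position $x_3$ of
the crab, and its velocity $x_4$. Take the acceleration of the crab as the
input, and normalize the rope length and gravity to $1$. With a wind
intensity $F\ne0$, the plant on $U=\{|x_1|<\pi/2\}$ is
\[
\begin{aligned}
dx_1&=x_2\,dt,&\quad dx_2&=-(\sin x_1+u\cos x_1)\,dt+F\cos x_1\,dw,\\
dx_3&=x_4\,dt,& dx_4&=u\,dt .
\end{aligned}
\]
The functions
\[
y_1=x_3+\int_0^{x_1}\sec\theta\,d\theta,\quad
y_2=x_4+x_2\sec x_1,\quad y_3=-\tan x_1,\quad y_4=-x_2\sec^2x_1
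\]
map $U$ diffeomorphically onto $\RR^4$. After a regular static feedback
with new input $\bar u$, we obtain
\[
\begin{aligned}
dy_1&=y_2\,dt,&\quad dy_2&=(y_3+p)\,dt+F\,dw,\\
dy_3&=y_4\,dt,& dy_4&=\bar u\,dt-F(1+y_3^2)^{1/2}\,dw,
\end{aligned}
\qquad p=-\frac{y_3y_4^2}{(1+y_3^2)^{3/2}} .
\]

The leaves of $g$ are the $y_4$-lines. Where $y_3\ne0$, the quadratic term
$p$ dominates along them, and the asymptotic cone is a half-line in the
direction of $\pm\partial/\partial y_2$. Condition (C2) fails. So the
crane has no tame split linearization on $U$.

If the growth of the dispersion is not restricted, three integrators
suffice. Take
\[
d\xi_1=\xi_2\,dt+dw,\qquad d\xi_2=\xi_3\,dt+p\,dw,\qquad
d\xi_3=z_1\,dt-p^2\,dw,
\]
where
\[
\begin{aligned}
z_1&=y_1-\tfrac12\xi_1^2,&\qquad z_2&=y_2-\xi_1\xi_2-\tfrac12,\\
z_3&=y_3-\xi_2^2-\xi_1\xi_3,& z_4&=y_4-3\xi_2\xi_3-\xi_1z_1 .
\end{aligned}
\]
The drift of $z_1$ is $z_2$. The It\^o term of $\xi_1\xi_2$ is $p$. It
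cancels the nonlinearity, so the drift of $z_2$ is $z_3$. The It\^o term
of $\xi_2^2+\xi_1\xi_3$ is $p^2-p^2=0$, so the drift of $z_3$ is $z_4$.
The drift of $z_4$ is $\bar u$ plus a function of the state, and we call
it $v$. In the global coordinates $(\xi_1,\xi_2,\xi_3,z_1,\dots,z_4)$, the
drift of the compensated crane is a chain of seven integrators.

%======================================================================
\section{Conclusion}

\subsection{Main Results}

Table~\ref{tab} lists the results. All of them assume the rank condition
\eqref{eq:rank}.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\hline
Plant&Linearization&Exists&Theorem\\
\hline
involutive $g$&local, ordinary&always&\ref{th:local}\\
\eqref{eq:semi}, bounded $p,\sigma$&global, bounded&iff $(A,B)$ controllable&\ref{th:bounded}\\
any&global, tame, split&iff equivalent to \eqref{eq:canon}&\ref{th:main}\\
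one input&global, tame, split&iff (C1)--(C4)&\ref{th:cone}\\
\hline
\end{tabular}
\caption{Dynamic It\^o $g$-linearization.}\label{tab}
\end{table}

\begin{enumerate}
\item[(i)] For It\^o systems, dynamic feedback is stronger than static
feedback even with one input. In the global problems of Table~\ref{tab},
triangular bounds on the drift take the place of the exact triangular
structure required in the deterministic theory.
\item[(ii)] The nonlinearity of the drift is moved into the dispersion of
the compensator. In the bounded case the mean of $z$ obeys the linear
system exactly. We do not claim that $z$ is Gaussian, or that the mean of
$x$ responds linearly.
\item[(iii)] The global constructions are existence proofs. They use
rapidly oscillating coordinates, and we make no claim about their
numerical conditioning.
\end{enumerate}

\subsection{Future Research}

\begin{enumerate}
\item[(i)] Describe the tame linearizations that are not split. For these
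we have only the obstruction of Lemma~\ref{lem:liouville}, which is
decisive for the plants of Theorem~\ref{th:bounded}.
\item[(ii)] Extend the test (C1)--(C4) to several inputs.
\item[(iii)] Decide when the global compensator can be ordinary if there
are several noises.
\item[(iv)] Find the least dimension of a linearizing compensator.
\end{enumerate}

\end{document}
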